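\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gen}{\overline{\mathrm{gen}}}
\newcommand{\genv}{\overline{\mathrm{gen}}_{\mathrm{env}}}
\newcommand{\gtask}{\overline{\mathrm{gen}}_{\mathrm{task}}}
\newcommand{\gsep}{\overline{\mathrm{gen}}_{\mathrm{sep}}}
\newcommand{\Rh}{\hat{\mathcal R}}
\newcommand{\RT}{\mathcal R_{\mathcal T}}

\title{Optimal Random-Subset Information Bounds\\ for Meta-Learning Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random-subset mutual information bounds are a standard tool in single-task learning, and Wen et al.\ (2025) proposed an analogue for meta-learning that inspects a fixed number of samples per task. We show that their inequality fails, and we determine the optimal bound of this kind. The number of inspected samples must itself be random, with tail probabilities that measure how the base learner reacts to subsampling. For an empirical risk minimizer, these probabilities are given by its single-task learning curve. The resulting bound involves the information in the meta-parameter alone. It is optimal within a factor $2e$ for every number of tasks, every task size, every curve, and every budget on the subset informations. We also prove conditional and fast-rate versions, with a matching lower bound attained by convex least squares. Applications to gradient-based adaptation cover both joint and separate in-task training and test sets. In a Gaussian environment with $m$ samples per task, they improve the individual-task mutual information bound by a factor of order $\sqrt m$.
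\end{abstract}

\section{Introduction}

A meta-learner observes $n$ tasks with $m$ samples each and outputs a meta-parameter $U$. A base learner then uses $U$ to adapt to a new task \citep{baxter}. The meta-generalization gap $\gen$ is the difference between the risk after this adaptation and the training risk on the observed tasks.

Information-theoretic bounds control this gap by what the learner retains about its data. In single-task learning it suffices to measure the information about one sample, or about a random subset of samples \citep{bu,negrea,haru21}. In meta-learning, \citet{jose} measure the information about one task at a time, but they charge for all $m$ of its samples. The main theorem of \citet[Theorem 1]{wen} subsamples within tasks as well. For a $\sigma$-sub-gaussian loss, it asserts that
\begin{equation}\label{eq:wen}
|\gen|\le \E_{K,J}\sqrt{\frac{2\sigma^2}{\zeta\xi}\,I(U,W_K;T^K_J)} .
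\end{equation}
Here $K$ is a random set of $\zeta$ tasks, $J$ is a random set of $\xi$ sample indices, $T^K_J$ is the selected data, and $W_K$ collects the task-specific parameters.

Adaptation makes the training loss a nonlinear function of the sample, and for this reason \eqref{eq:wen} is false (Proposition~\ref{prop:fail}). It is then natural to ask what the subset informations do imply about the gap. We answer this question up to a constant factor. Table~\ref{tab} compares the results, and our contributions are as follows.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Information measure & Work & Subset size & Order of the bound\\
\midrule
$I(U;T^i)$ & \citet{jose} & $m$ & $\sqrt I+{}$within-task term\\
$I(U,W_K;T^K_J)$ & \citet{wen} & fixed $\xi$ & $\sqrt{I/(\zeta\xi)}$ (fails, Prop.~\ref{prop:fail})\\
\midrule
$I(U;T^K_J)$ & Thms.~\ref{thm:main}, \ref{thm:lower} & random & $\E\min\{1,\sqrt{I/\zeta}\}$\\
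$I(U;\tilde S_i\mid T^{i,0}_J,T^{i,1}_J)$ & Thms.~\ref{thm:cmi}, \ref{thm:ermlower} & random & $\lambda\Rh+\E\min\{1,\sqrt I,I/\lambda\}$\\
\bottomrule
\end{tabular}
\caption{Bounds for losses in $[0,1]$. The last row concerns empirical risk minimizers. There, $\Rh$ is the expected empirical meta-risk and $\lambda\in(0,1]$ is arbitrary.}
\label{tab}
\end{table}

\begin{itemize}
\item We prove a random-subset bound in which the size of $J$ is random, with $\Pr(|J|>\xi)=\beta_\xi$ for a \emph{subsampling curve} $\beta$ of the base learner (Theorem~\ref{thm:main}). Every learner with a bounded loss has such a curve. Information that becomes visible only in more than $\xi$ samples of a task has its contribution discounted by the factor $\beta_\xi$.
\item We show that this bound is optimal within a factor $2e$, for all $n$, $m$, $\beta$ and all information budgets (Theorem~\ref{thm:lower}).
\item We derive a conditional version with only $n$ membership variables, and a fast-rate version for empirical risk minimizers (Theorem~\ref{thm:cmi}). The latter is optimal jointly in the learning curve, the information budget and the empirical risk. It is tight up to a constant for curves such as $\sqrt{d/\xi}$, and up to $\log m$ for the curve $d/\xi$ (Theorem~\ref{thm:ermlower}).
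\item For several steps of gradient descent on a smooth nonconvex loss, we obtain a dimension-free curve of order $1/\xi$ (Theorems~\ref{thm:joint} and \ref{thm:sep}). This gives a valid $1/\sqrt{nm}$ rate in an example where the individual-task bound gives $1/\sqrt n$.
\end{itemize}

\section{Related Work}

\subsection{Learning Theory for Meta-learning}
The task-environment model is due to \citet{baxter}. Mutual information (MI) bounds for it were developed by \citet{jose} and \citet{chen}. Conditional mutual information (CMI) bounds were developed by \citet{reza}, \citet{hd} and \citet{wen}. The valid result closest to ours is the individual-task bound of \citet{jose}. Its environment-level term $\frac1n\sum_i\sqrt{2\sigma^2I(U;T^i)}$ is the one-level case of our Theorem~\ref{thm:chain}. The evaluated CMI bounds of \citet{hd} use the law of the losses, so they depend on more than the subset informations. We claim no ordering between those bounds and ours.

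\subsection{Information-theoretic Bounds}
We build on the decoupling inequality of \citet{xu}, its subset forms \citep{bu,negrea,haru21}, and the supersample method of \citet{sz}. See \citet{lu} for a recent unification of supersample bounds. \citet{haru22} used parities to show that samplewise information cannot control the squared gap of a single task. Our Proposition~\ref{prop:fail} applies a related idea to the expected gap in meta-learning. \citet{futami} treat other non-additive objectives, using stability and convex concentration on the full supersample. \citet{asadi} chain mutual information over resolutions of the hypothesis, whereas we chain over sample sizes.

Several ingredients come from other areas. Telescoping over sample sizes with a random level underlies multilevel Monte Carlo \citep{giles,blanchet}. The monotonicity of minimal empirical risks is classical \citep{mak}, and \citet{lam} study their subsampled averages. Randomly shifted geometric thresholds are used in online bidding \citep{chrobak}. Our lower bounds use the secret sharing scheme of \citet{shamir}.

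\section{Preliminaries}

\paragraph{Basic Notations.}
Spaces are standard Borel, functions are measurable, logarithms are natural, and $[m]=\{1,\dots,m\}$. A finite sequence $t$ has length $|t|$ and empirical distribution $\hat P_t$. Its subsequence indexed by $J$ is $t_J$. The symbol $\E_{|J|=\xi}$ denotes the average over index sets of size $\xi$. A variable $X$ is $\sigma$-sub-gaussian if $\log\E e^{\theta(X-\E X)}\le\theta^2\sigma^2/2$ for all real $\theta$.

\paragraph{Meta-learning.}
The tasks $\tau_1,\dots,\tau_n$ are i.i.d. Given the tasks, the samples $T^i=(Z^i_1,\dots,Z^i_m)\sim P_{Z|\tau_i}^{\otimes m}$ are independent. We write $T^K_J=(T^i_J)_{i\in K}$. The meta-learner is a Markov kernel from $(T^1,\dots,T^n)$ to $U$. The base learner is a kernel $P_{W|u,t}$, and $W_i\sim P_{W|U,T^i}$. For a loss $\ell(u,w,z)$, put
\[
R_P(u,w)=\E_{Z\sim P}\,\ell(u,w,Z),\qquad
\Phi(u,t)=\E_{W\sim P_{W|u,t}}R_{\hat P_t}(u,W),\qquad \Phi(u,\emptyset)=0 .
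\]
Let $(\tau',T')$ be a new independent task with its $m$ samples, and let $W'\sim P_{W|U,T'}$. As in \citet{wen}, the expected meta-risks and the gap are
\[
\Rh=\frac1n\sum_{i=1}^n\E\,\Phi(U,T^i),\qquad \RT=\E\,R_{P_{Z|\tau'}}(U,W'),\qquad \gen=\RT-\Rh .
\]
We write $\gen=\genv+\gtask$, where $\genv=\E\,\Phi(U,T')-\Rh$. Since $U$ is independent of $(\tau',T')$, the term $\gtask$ is an average of ordinary single-task generalization gaps.

\paragraph{Subsampling Curves.}
For $0\le\xi\le|t|$, define
\[
\Delta_\xi(u,t)=\Phi(u,t)-\E_{|J|=\xi}\,\Phi(u,t_J).
\]
A \emph{curve} is a sequence $1=\beta_0\ge\beta_1\ge\dots\ge\beta_m>0$.

\begin{definition}\label{def:curve}
A curve $\beta$ is a \emph{subsampling curve} if $|\gtask|\le\beta_m$ and, for all $0\le\xi\le k\le m$, the values of $\Delta_\xi$ on $\mathcal U\times\mathcal Z^k$ lie in an interval of length $\beta_\xi$. It is a \emph{learning curve} if
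\[
\E\big[R_P(u,W)-R_{\hat P_T}(u,W)\big]\le\beta_\xi,\qquad T\sim P^{\otimes\xi},\quad W\sim P_{W|u,T},
\]
for all $u$, all distributions $P$ and all $\xi\in[m]$.
\end{definition}

The gap depends on $\Phi$ only at length $m$. In the first definition we may therefore assign $\Phi$ any bounded values at lengths $1,\dots,m-1$. Assigning zero shows that every learner with a loss in $[0,1]$ has the subsampling curve $(1,\dots,1,\beta_m)$, where $\beta_m\in(0,1]$ is any bound on $|\gtask|$.

Given a curve, let $\Xi\in[m]\cup\{\infty\}$ be the random size with
\begin{equation}\label{eq:size}
\Pr(\Xi>\xi)=\beta_\xi\qquad(0\le\xi\le m).
\end{equation}
We write $J\sim\beta$ for a uniformly random subset of $[m]$ of size $\Xi$. On the event $\Xi=\infty$, which has probability $\beta_m$, every information term is read as $+\infty$. The index $i$ is uniform on $[n]$, and $K$ is a uniform subset of $[n]$ of size $\zeta$. Information terms are computed for fixed $i,K,J$ and then averaged. A \emph{budget} is a sequence $0\le\iota_1\le\dots\le\iota_m\le\iota_\infty=\infty$. A meta-learner \emph{meets} the budget if
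\[
I(U;T^K_J)\le|K|\,\iota_{|J|}\quad\text{for all nonempty }K\subseteq[n],\ J\subseteq[m].
\]

\paragraph{CMI-based Framework.}
Draw $2n$ independent tasks with samples $T^{i,0},T^{i,1}$, $i\in[n]$, and independent fair bits $\tilde S_1,\dots,\tilde S_n$. The meta-learner is trained on $T^i=T^{i,\tilde S_i}$. We set
\[
\kappa_{i,J}=I(U;\tilde S_i\mid T^{i,0}_J,T^{i,1}_J).
\]
No membership variables are needed inside the tasks.

\section{Information-theoretic Generalization Bounds for Meta-learning}

We first treat input-output MI, then CMI and fast rates. In each case a lower bound follows the upper bound. All proofs are in the appendices.

\subsection{Generalization Bounds with Input-output MI}

The following example shows why a fixed subset size is not enough.

\begin{proposition}\label{prop:fail}
For all $n$ and $m$, there is a problem with a loss in $\{0,1\}$ for which $\gen\ge1/2$ and $\gtask=0$, while $I(U,W_K;T^K_J)$ equals $0$ if $|J|<m$ and $|K|\log(2n)$ if $|J|=m$.
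\end{proposition}

Thus \eqref{eq:wen} fails for every $\xi<m$, and also for $\xi=m$ once $m>2\log(2n)$. Our main theorem replaces it.

\begin{theorem}\label{thm:main}
Let $\ell\in[0,1]$, and let $\beta$ be a subsampling curve. Then for every $\zeta\in[n]$,
\[
|\gen|\le e\;\E_{K,\,J\sim\beta}\min\Bigg\{1,\sqrt{\frac{I(U;T^K_J)}{2\zeta}}\Bigg\}.
\]
The right-hand side is smallest for $\zeta=1$.
\end{theorem}

The parameters $W_K$ have left the information term. Since $I(U;T^i_J)\le I(U;T^i)$, the bound with $\zeta=1$ is at most $e\big(\beta_m+\frac1n\sum_i\sqrt{I(U;T^i)/2}\big)$. It can be much smaller when $\beta$ decays.

Such decay is automatic for an \emph{empirical risk minimizer} (ERM) that generalizes. By an ERM we mean a base learner that returns a minimizer of $R_{\hat P_t}(u,\cdot)$ for every $u$ and $t$. Because $\ell$ depends on $u$, this includes learned representations, as well as regularizers that are counted as part of the loss.

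\begin{proposition}\label{prop:erm}
Let $\ell\in[0,1]$. If an ERM has learning curve $\beta$, then $0\le\Delta_\xi\le\beta_\xi$ for all $\xi$, and $0\le\gtask\le\beta_m$. In particular, $\beta$ is a subsampling curve.
\end{proposition}

For the usual learning curve $\beta_\xi=\min\{1,\sqrt{d/(\xi+1)}\}$ with $d\ge1$, we have $\Pr(\Xi=\xi)\le\frac12\sqrt d\,\xi^{-3/2}$. Theorem~\ref{thm:main} then gives
\begin{equation}\label{eq:harm}
|\gen|\le e\sqrt{\frac{d}{m+1}}+\frac e2\sum_{\xi=1}^m\frac1\xi\;\E_{K,|J|=\xi}\sqrt{\frac{d\,I(U;T^K_J)}{2\zeta\xi}} .
\end{equation}
The normalization by $\zeta\xi$ in \eqref{eq:wen} reappears here. However, the terms are summed over $\xi$ with harmonic weights, and one cannot choose the best $\xi$. The next theorem shows that this is unavoidable.

\begin{theorem}[\textbf{Lower Bound}]\label{thm:lower}
Fix $n$, $m$, a curve $\beta$ and a budget $\iota$. Consider all problems with $\ell\in[0,1]$ and subsampling curve $\beta$ in which the meta-learner meets $\iota$. Then
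\[
\tfrac12\,\E\min\{1,\sqrt{\iota_\Xi}\}\ \le\ \sup|\gen|\ \le\ e\,\E\min\{1,\sqrt{\iota_\Xi}\}.
\]
\end{theorem}

We note two special cases. First, suppose that only one size $\xi$ is constrained, so that the budget equals $\varepsilon$ up to $\xi$ and is infinite beyond it. The worst-case gap is then of order $\min\{1,\sqrt\varepsilon+\beta_\xi\}$. This is the correct fixed-size counterpart of \eqref{eq:wen}. Second, take $\iota_\xi=\xi/m$ and the curve in \eqref{eq:harm}, with $d\le m$. The individual-task bound is then a constant. The worst-case gap is of order
\[
\frac1{\sqrt m}\sum_{\xi=0}^{m-1}\beta_\xi\big(\sqrt{\xi+1}-\sqrt\xi\big)\asymp\sqrt{\frac dm}\,\log\frac{em}{d},
\]
so the logarithm produced by the harmonic sum is necessary.

The decomposition behind Theorem~\ref{thm:main} also covers unbounded losses, with constants that depend on the environment.

\begin{theorem}\label{thm:chain}
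Let $0=\xi_0<\xi_1<\dots<\xi_L=m$. Assume that $\Delta_{\xi_{l-1}}(u,T'_{[\xi_l]})$ is $\sigma_l$-sub-gaussian for every $u$, and that all $\Phi(U,T^i_J)$ and $\Phi(U,T'_J)$ are integrable. Then
\[
|\genv|\le\sum_{l=1}^L\E_{K,|J|=\xi_l}\sqrt{\frac{2\sigma_l^2}{\zeta}\,I(U;T^K_J)} .
\]
\end{theorem}

\subsection{Generalization Bounds with CMI}

For $\lambda\in(0,1]$, let
\[
h_\lambda(x)=\min\{1,\sqrt{2x},3x/\lambda\}.
\]
This function is concave and nondecreasing, and $h_\lambda(0)=0$.

\begin{theorem}[\textbf{CMI and Fast-rate Bounds}]\label{thm:cmi}
Let $\ell\in[0,1]$. For every subsampling curve $\beta$,
\[
|\gen|\le e\,\E_{i,\,J\sim\beta}\min\{1,\sqrt{2\kappa_{i,J}}\}.
\]
If the base learner is an ERM with learning curve $\beta$, then for all $\lambda\in(0,1]$ and $\zeta\in[n]$,
\[
\gen\le\lambda\Rh+e\,\E_{i,\,J\sim\beta}\,h_\lambda(\kappa_{i,J})
\le\lambda\Rh+e\,\E_{K,\,J\sim\beta}\,h_\lambda\Big(\frac{I(U;T^K_J)}{\zeta}\Big).
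\]
In particular, if $\Rh=0$, then $\RT\le e\,\E_{i,\,J\sim\beta}\min\{1,3\kappa_{i,J}\}$.
\end{theorem}

For $J\subseteq[m]$, the term $\kappa_{i,J}$ is at most $\log 2$. It is also at most the CMI of $U$ and $\tilde S_i$ given the whole supersample, because $\tilde S_i$ is independent of that supersample.

The base learner used to prove Theorem~\ref{thm:lower} is artificial. The next result shows that least squares over a convex set is already a worst case, at every level of the empirical risk.

\begin{theorem}[\textbf{Fast-rate Lower Bound}]\label{thm:ermlower}
Fix $n$, $m$, a number $r\in(0,1]$ and a budget $\iota$. Let $\beta$ be a curve such that $(\xi+1)^\gamma\beta_\xi$ is nondecreasing on $\{0,\dots,m\}$ for some $\gamma\in(0,1]$. Put
\[
B=\inf_{0<\lambda\le1}\big\{\lambda r+\E\,h_\lambda(\iota_\Xi)\big\},\qquad
\Gamma=\min\Big\{\frac1{1-2^{1-1/\gamma}},\ \log_2(m+1)\Big\},
\]
with $1/0=\infty$. Consider all problems with $\ell\in[0,1]$ and $\Rh\le r$ in which the base learner is an ERM with learning curve $\beta$ and the meta-learner meets $\iota$. For a universal constant $c>0$,
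\[
cB/\Gamma\ \le\ \sup\gen\ \le\ eB .
\]
The lower bound is attained with a finite sample space and a convex quadratic loss on a compact convex set.
\end{theorem}

For the curve in \eqref{eq:harm}, we may take $\gamma=1/2$, and then $\Gamma\le2$. For $r=1$, the inequality $\lambda+3x/\lambda\ge\sqrt{2x}$ shows that $B\ge\E\min\{1,\sqrt{2\iota_\Xi}\}$. Hence Theorem~\ref{thm:main} is also tight among ERMs with this learning curve.

\section{Applications}

We now consider gradient-based adaptation, as used in Reptile \citep{nichol} and MAML \citep{finn}. The meta-learner is arbitrary. Assume that $\ell\in[0,1]$ is twice differentiable in $w\in\mathbb R^d$, with $\|\nabla\ell\|\le c_1$, $\|\nabla^2\ell\|_{\mathrm{op}}\le c_2$, and a Hessian that is $c_3$-Lipschitz in operator norm. Here $c_1,c_2,c_3>0$. For a distribution $P$ and a step size $\eta>0$, let
\[
w_0(P)=u,\qquad w_{s+1}(P)=w_s(P)-\eta\nabla_wR_P(u,w_s(P)).
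\]
The base learner returns $w_N(\hat P_t)$ for a fixed $N\ge1$. Define
\[
\Lambda=c_1\eta\sum_{s=0}^{N-1}(1+\eta c_2)^s,\qquad A=c_1\Lambda+\tfrac32c_2\Lambda^2+\tfrac12c_3\Lambda^3 .
\]

\subsection{Algorithm-based Bound with Joint In-task Training and Test Sets}

Let $\bar I_\xi=\E_{i,|J|=\xi}\,I(U;T^i_J)$.

\begin{theorem}\label{thm:joint}
The sequence $\beta_\xi=\min\{1,2A/\xi\}$ is a subsampling curve. Moreover,
\[
|\gen|\le\frac{2A}m+\sqrt{\frac{\bar I_1}2}+2\sqrt2\,A\sum_{l=1}^{\lceil\log_2m\rceil}2^{-l}\sqrt{\bar I_{\min\{2^l,m\}}} .
\]
If $\bar I_\xi\le\xi\varepsilon$ for all $\xi$, then $|\gen|\le2A/m+(1+7A)\sqrt\varepsilon$.
\end{theorem}

The square root of the information about a whole task thus receives a weight of order $A/m$.

\subsection{Algorithm-based Bound with Separate In-task Training and Test Sets}

Suppose now that the base learner adapts on the first $m^{\mathrm{tr}}$ samples, where $1\le m^{\mathrm{tr}}<m$, and is scored on the others. Let $\Psi(u,t,z)=\ell(u,w_N(\hat P_t),z)$, and let $j$ be uniform on $\{m^{\mathrm{tr}}+1,\dots,m\}$. The gap is
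\[
\gsep=\E_{i,j}\E\big[\Psi(U,T'_{[m^{\mathrm{tr}}]},Z'_j)-\Psi(U,T^i_{[m^{\mathrm{tr}}]},Z^i_j)\big].
\]
Let $\bar I^{\,\mathrm{sep}}_\xi$ be the average of $I(U;T^i_{J\cup\{j\}})$ over $i$, $j$ and the sets $J\subseteq[m^{\mathrm{tr}}]$ of size $\xi$.

\begin{theorem}\label{thm:sep}
We have
\[
|\gsep|\le\sqrt{\frac{\bar I^{\,\mathrm{sep}}_1}2}+2\sqrt2\,A\sum_{l=1}^{\lceil\log_2m^{\mathrm{tr}}\rceil}2^{-l}\sqrt{\bar I^{\,\mathrm{sep}}_{\min\{2^l,m^{\mathrm{tr}}\}}} .
\]
If $\bar I^{\,\mathrm{sep}}_\xi\le\xi\varepsilon$ for all $\xi$, then $|\gsep|\le(1+7A)\sqrt\varepsilon$.
\end{theorem}

\section{A Gaussian Example}

We compare the bounds in an environment where the information terms have a closed form. Let $n\ge2$ and $Z=(X,Y)$. Task $i$ has a mean $\mu_i\sim N(0,\nu^2I_d)$, and $X^i_j\sim N(\mu_i,I_d)$. The components $Y$ come from an arbitrary environment that is independent of the components $X$. The initialization $U$ is the average of all $X^i_j$.

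For $|J|=\xi$, the average of $(X^i_j)_{j\in J}$ carries all the information in $T^i_J$ about $U$. In each coordinate, its covariance with $U$ and the variance of $U$ both equal $(\nu^2+1/m)/n$. Therefore
\[
I(U;T^i_J)=-\frac d2\log\Big(1-\frac{\nu^2+1/m}{n(\nu^2+1/\xi)}\Big)\le\xi\,\frac{d(\nu^2+1/m)}n .
\]
For $\nu^2=1/m$, Theorem~\ref{thm:sep} applies with $\varepsilon=4d/(nm)$ and gives
\[
|\gsep|\le2(1+7A)\sqrt{\frac d{nm}} .
\]
In contrast, the MI with the full data is infinite, and $I(U;T^i)\ge d/(2n)$. The individual-task bound with $\sigma=1/2$ is therefore at least $\frac12\sqrt{d/n}$. Its constant $\sigma$ does not in general decrease with $m$, because the loss may vary across tasks through $Y$.

\section{Conclusion}

The subset informations of the meta-parameter determine the worst-case meta-generalization gap within a factor $2e$, once the subset size is drawn from the subsampling curve of the base learner. For empirical risk minimizers this curve is the learning curve, and the characterization extends to fast rates. Our results concern the expected gap. We have not determined the best constant in Theorem~\ref{thm:main}, or whether the factor $\log m$ in Theorem~\ref{thm:ermlower} can be removed when $\gamma=1$.

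\appendix

\section{Preparatory Lemmas}

\begin{lemma}[\citealp{xu}, Lemma 1]\label{lem:xr}
Let $Y'$ be a copy of $Y$ that is independent of $U$. If $f(u,Y)$ is $\sigma$-sub-gaussian for every $u$, and the expectations exist, then
$|\E f(U,Y)-\E f(U,Y')|\le\sqrt{2\sigma^2I(U;Y)}$.
\end{lemma}

This is the cited result applied to $f(u,y)-\E f(u,Y)$. A function with values in an interval of length $b$ satisfies the hypothesis with $\sigma=b/2$.

\begin{lemma}\label{lem:tasks}
For fixed $J$ and any concave nondecreasing $h$, we have $\E_i\,h(I(U;T^i_J))\le\E_K\,h(I(U;T^K_J)/\zeta)$.
\end{lemma}
\begin{proof}
The $T^i_J$ are independent, so the chain rule gives $\sum_{i\in K}I(U;T^i_J)\le I(U;T^K_J)$. Apply Jensen's inequality to the average over $i\in K$, and then average over $K$.
\end{proof}

\begin{lemma}\label{lem:tel}
If $0=\xi_0\le\xi_1\le\dots\le\xi_L=|t|$, then
$\Phi(u,t)=\sum_{l=1}^L\E_{|J|=\xi_l}\Delta_{\xi_{l-1}}(u,t_J)$.
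\end{lemma}
\begin{proof}
A uniform subset of a uniform subset is uniform. Hence the $l$-th term equals $\E_{|J|=\xi_l}\Phi(u,t_J)-\E_{|J|=\xi_{l-1}}\Phi(u,t_J)$, and the sum telescopes.
\end{proof}

The next lemma turns a comparison at each size into a bound with a random size.

\begin{lemma}\label{lem:transfer}
Let $\beta$ be a subsampling curve, $\lambda\ge0$, $H_1,\dots,H_m\in[0,1]$ and $H_\infty=1$. Suppose that, for all $\xi\in[m]$ and all $f:\mathcal U\times\mathcal Z^\xi\to[0,1]$,
\begin{equation}\label{eq:onelevel}
\E_{i,|J|=\xi}\big[\E f(U,T'_J)-(1+\lambda)\E f(U,T^i_J)\big]\le H_\xi .
\end{equation}
(a) If $\lambda=0$, then $|\gen|\le e\,\E H_\Xi$.
(b) If $0\le\Delta_\xi\le\beta_\xi$ for all $\xi$, then $\gen\le\lambda\Rh+e\,\E H_\Xi$.
\end{lemma}
\begin{proof}
For $\theta>0$, let $\xi(\theta)=\min\{\xi:\beta_\xi<\theta\}$, with $\xi(\theta)=\infty$ if $\theta\le\beta_m$. Then $\xi(\theta)>\xi$ exactly when $\theta\le\beta_\xi$. By \eqref{eq:size},
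\[
\int_0^1H_{\xi(\theta)}\,d\theta=\E H_\Xi .
\]
Fix $v\in(0,1)$ and put $\theta_l=e^{v-l}$. Let $L$ be the first index with $\theta_L\le\beta_m$, and set $\xi_l=\min\{\xi(\theta_l),m\}$. Then $0=\xi_0<\xi_1\le\dots\le\xi_L=m$. For $1\le l\le L$ we have $\theta_{l-1}>\beta_m$, so $\beta_{\xi_{l-1}}<\theta_{l-1}=e\theta_l$. Also $H_{\xi_l}\le H_{\xi(\theta_l)}$.

In case (b), apply \eqref{eq:onelevel} at size $\xi_l$ to $f=\Delta_{\xi_{l-1}}/\beta_{\xi_{l-1}}$, and sum using Lemma~\ref{lem:tel}. This gives
\begin{equation}\label{eq:shift}
\genv-\lambda\Rh\le\sum_{l=1}^L\beta_{\xi_{l-1}}H_{\xi_l}\le e\sum_{l\ge1}\theta_lH_{\xi(\theta_l)}\mathbb I\{\theta_l>\beta_m/e\}.
\end{equation}
In case (a), shift $f$ by a constant so that it lies in $[0,1]$, and use both $f$ and $1-f$. Then the right-hand side of \eqref{eq:shift} bounds $|\genv|$.

Now integrate over $v\in(0,1)$. Since $d\theta_l=\theta_l\,dv$, the right-hand side of \eqref{eq:shift} integrates to
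\[
e\int_{\beta_m/e}^1H_{\xi(\theta)}\,d\theta=e\,\E H_\Xi-\beta_m .
\]
Adding $|\gtask|\le\beta_m$ proves both claims.
\end{proof}

For $1\le k\le q$ and $s\in\{0,1\}$, let $\mathcal F_{k,s}$ be the set of polynomials over the field $\mathbb F_q$ of degree less than $k$ whose coefficient of $x^{k-1}$ is $s$.

\begin{lemma}[after \citealp{shamir}]\label{lem:shamir}
Let $f$ be uniform on $\mathcal F_{k,s}$. Its values at any $k-1$ or fewer distinct points are independent and uniform. Its values at $k$ distinct points determine $s$. A member of $\mathcal F_{k,0}$ and a member of $\mathcal F_{k,1}$ agree at no more than $k-1$ points.
\end{lemma}
\begin{proof}
By interpolation, evaluation at $k-1$ distinct points is a bijection from $\mathcal F_{k,s}$ to $\mathbb F_q^{k-1}$. The difference of polynomials from the two families has degree exactly $k-1$, so it has at most $k-1$ roots.
\end{proof}

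We say that two fair bits have \emph{correlation} $\delta$ if they agree with probability $(1+\delta)/2$. Their MI is then at most $\delta^2$, because the KL divergence is at most the $\chi^2$ divergence.

The last lemma is a leave-one-out stability argument in the manner of \citet{be}.

\begin{lemma}\label{lem:ls}
Let the inputs $x$ take $M$ values, and let the labels $y$ take finitely many values. Let $\mathcal C$ be a compact convex set of families $w=(w_x)_x$ of probability vectors on the labels. Use the loss $\ell(w,(x,y))=\frac12\|w_x-\mathbf 1_y\|^2\in[0,1]$, where $\mathbf 1_y$ is a coordinate vector. For every distribution $P$, an ERM over $\mathcal C$ with $\xi$ samples has expected generalization gap at most $(4M+1)/(\xi+1)$.
\end{lemma}
\begin{proof}
Draw $z_1,\dots,z_{\xi+1}$, and let $n_x$ count the occurrences of the input $x$. Let $F=\sum_j\ell(\cdot,z_j)$, and let $w$ minimize $F$ over $\mathcal C$. Let $w^j$ be the output of the ERM when $z_j$ is removed. Put $d_j=\ell(w^j,z_j)-\ell(w,z_j)$ and $v_j=w^j_{x_j}-w_{x_j}$. Then
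\[
d_j\ge F(w^j)-F(w)\ge\tfrac12n_{x_j}\|v_j\|^2 .
\]
The first inequality uses the optimality of $w^j$. The second uses the quadratic expansion of $F$ and the first-order optimality of $w$. The loss is $\sqrt2$-Lipschitz in $w_x$, so also $d_j\le\sqrt2\|v_j\|$. Hence $d_j\le4/n_{x_j}$, and $\sum_jd_j\le4M$.

Write $W=w^{\xi+1}$ and $T=(z_1,\dots,z_\xi)$. Taking expectations and using $F(w)\le F(W)$,
\[
(\xi+1)\,\E R_P(W)\le\E F(w)+4M\le\xi\,\E R_{\hat P_T}(W)+1+4M .
\]
Divide by $\xi+1$.
\end{proof}

\section{Omitted Proofs [Input-Output MI Bounds]}

\subsection{Proof of Proposition \ref{prop:fail}}

Let every task be the uniform distribution on $\mathbb Z_{2n}$, and let $U=(\sum_jZ^i_j)_{i\in[n]}$. The base learner outputs $W=0$ if the sum of its sample is an entry of $U$, and $W=1$ otherwise. Let $\ell(u,w,z)=w$.

The loss does not depend on $z$, so $\gtask=0$. All $W_i$ vanish, so $\Rh=0$. On a new task, $\RT=(1-\frac1{2n})^n\ge\frac12$. If $|J|<m$, every sum contains a uniform term outside $J$, so $U$ is independent of $T^K_J$. If $J=[m]$, then $T^K_J$ determines $|K|$ of the independent uniform entries of $U$ and is independent of the others. \qed

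\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:chain}}

By Lemma~\ref{lem:xr}, condition \eqref{eq:onelevel} holds with $\lambda=0$ and
\[
H_\xi=\E_{i,|J|=\xi}\min\Big\{1,\sqrt{I(U;T^i_J)/2}\Big\}.
\]
Lemma~\ref{lem:transfer}(a) gives Theorem~\ref{thm:main} for $\zeta=1$. By Lemma~\ref{lem:tasks}, the bound for any other $\zeta$ is at least as large.

For Theorem~\ref{thm:chain}, Lemma~\ref{lem:tel} gives
\[
\genv=\sum_{l=1}^L\E_{i,|J|=\xi_l}\E\big[\Delta_{\xi_{l-1}}(U,T'_J)-\Delta_{\xi_{l-1}}(U,T^i_J)\big].
\]
Apply Lemma~\ref{lem:xr} to each term, and then Lemma~\ref{lem:tasks}. \qed

\subsection{Proof of Proposition \ref{prop:erm}}

Fix $u$. The function $\varphi(P)=\inf_wR_P(u,w)$ is concave, and $\Phi(u,t)=\varphi(\hat P_t)$. For $\xi=0$ we have $\Delta_0=\Phi\in[0,1]$, so let $\xi\ge1$. Since $\E_{|J|=\xi}\hat P_{t_J}=\hat P_t$, Jensen's inequality gives $\Delta_\xi\ge0$.

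For the upper bound we compare sampling with and without replacement, as in \citet{hoeffding}. Draw $\xi$ independent uniform indices of $t$, and let $t^*$ be the resulting sequence. Let $J$ be uniform among the sets of size $\xi$ that contain these indices. By symmetry, $J$ is a uniform set of size $\xi$, and given $J$ each drawn index is uniform on $J$. Thus $\E[\hat P_{t^*}\mid J]=\hat P_{t_J}$, and concavity gives $\E\,\Phi(u,t^*)\le\E\,\Phi(u,t_J)$. Let $W^*$ be the output on $t^*$. The learning curve for $P=\hat P_t$ yields
\[
\Phi(u,t)\le\E R_{\hat P_t}(u,W^*)\le\E\,\Phi(u,t^*)+\beta_\xi\le\E\,\Phi(u,t_J)+\beta_\xi .
\]
Finally, $\gtask\le\beta_m$ by definition. It is nonnegative because $\E R_P(u,W)\ge\varphi(P)\ge\E\varphi(\hat P_T)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

The upper bound follows from Theorem~\ref{thm:main}. For the lower bound, we hide in each task a sequence of increasingly informative bits, the $k$-th of which needs $k$ samples to be read.

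\paragraph{The problem.}
Let $\delta_k=\min\{1,\sqrt{\iota_k}\}$ for $k\in[m]$, and let $\delta_{m+1}=1$. Let $s_1,\dots,s_{m+1}$ be a Markov chain of fair bits in which $s_k$ and $s_{k+1}$ have correlation $\delta_k/\delta_{k+1}$, with $0/0=0$. Then $s_k$ and $s_{m+1}$ have correlation $\delta_k$.

Let $q>m$ be prime. A task consists of a uniform identifier $a\in[q]$, an independent copy of $(s_1,\dots,s_m)$, and conditionally independent uniform polynomials $f_k\in\mathcal F_{k,s_k}$ for $k\in[m]$. A sample is $(a,x,f_1(x),\dots,f_m(x))$, with $x$ uniform on $\mathbb F_q$.

The meta-parameter is a table $U\in\{0,1\}^q$. Call a training task \emph{used} if its identifier is unique among the training tasks and its $m$ inputs are distinct. For a used task with identifier $a$, the meta-learner decodes $s_m$ and draws $U_a$ as $s_{m+1}$ given $s_m$. All other entries are independent fair bits.

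Let $\mathcal W=\{0,1\}^{\mathcal Z}$ and $\ell(u,w,z)=w(z)$. For $|t|=k$, let $\psi_k(u,t)=1$ if the samples share an identifier $a$, have distinct inputs, and the coefficient of $x^{k-1}$ interpolated from their $k$-th labels differs from $u_a$. Otherwise let $\psi_k(u,t)=0$. On input $(u,t)$, the base learner draws $k$ from the law of $\Xi$. If $k\le|t|$, it draws a uniform set $J$ of size $k$ and outputs the constant function $\psi_k(u,t_J)$. If $k>|t|$, it outputs $w(z)=\mathbb I\{z\notin t\}$.

\paragraph{The curve.}
We have
\[
\Phi(u,t)=\sum_{k\le|t|}\Pr(\Xi=k)\,\E_{|J|=k}\psi_k(u,t_J).
\]
The terms with $k\le\xi$ cancel in $\Delta_\xi$, so $0\le\Delta_\xi\le\Pr(\Xi>\xi)=\beta_\xi$. Only $k=\infty$ contributes to $\gtask$, and therefore $(1-m/q)\beta_m\le\gtask\le\beta_m$.

\paragraph{The information.}
Let $\mathsf D$ collect all training identifiers and inputs, and let $Y^i_J$ be the labels in $T^i_J$. Given $\mathsf D$, the entries of $U$ are independent fair bits. So $U$ is independent of $\mathsf D$, and
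\begin{equation}\label{eq:design}
I(U;T^K_J)\le I(U;T^K_J,\mathsf D)=I\big(U;(Y^i_J)_{i\in K}\mid\mathsf D\big).
\end{equation}
Given $\mathsf D$, the pairs $(U_{a_i},Y^i_J)$ of used tasks, the other entries of $U$, and the labels of the other tasks are mutually independent. The conditional information is therefore a sum over the used tasks in $K$. Let $|J|=\xi$. By Lemma~\ref{lem:shamir}, the law of $Y^i_J$ depends on the chain only through $s_1,\dots,s_\xi$. Each summand is thus at most
\[
I(s_{m+1};s_1,\dots,s_\xi)=I(s_{m+1};s_\xi)\le\delta_\xi^2\le\iota_\xi .
\]
Hence the meta-learner meets the budget.

\paragraph{The gap.}
As $q\to\infty$, the probability of a repeated identifier or input tends to zero. The mean of $\psi_k$ then tends to $1/2$ on a new task and to $(1-\delta_k)/2$ on a training task. Consequently
\[
\gen\to\beta_m+\frac12\sum_{k=1}^m\Pr(\Xi=k)\,\delta_k\ge\frac12\,\E\min\{1,\sqrt{\iota_\Xi}\},
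\]
as required. \qed

\section{Omitted Proofs [CMI Bounds]}

\subsection{Proof of Theorem \ref{thm:cmi}}

We first verify \eqref{eq:onelevel} by the symmetrization argument of \citet{sz}. Fix $i$, $J$ and $f\in[0,1]$, and write $\kappa=\kappa_{i,J}$. Put
\[
f_b=f(U,T^{i,b}_J),\quad X=(-1)^{\tilde S_i}(f_1-f_0),\quad p=\E f(U,T^i_J),\quad g=\E f(U,T'_J)-p .
\]
The unselected task is independent of $U$, so $\E X=g$. Since $X^2\le\min\{1,f_0+f_1\}$, we have $\E X^2\le\min\{1,2p+g\}$.

The bit $\tilde S_i$ is independent of the supersample, so $\kappa=I(U,T^{i,0}_J,T^{i,1}_J;\tilde S_i)$. If $\tilde S_i$ is replaced in $X$ by an independent fair bit, then $\E\exp(\theta X-\theta^2X^2/2)\le1$, because $\cosh y\le e^{y^2/2}$. The Donsker--Varadhan inequality gives $\theta g-\theta^2\E X^2/2\le\kappa$ for all real $\theta$. Optimizing over $\theta$,
\[
g^2\le2\kappa\min\{1,2p+g\}.
\]
Thus $g\le\min\{1,\sqrt{2\kappa}\}$, and Lemma~\ref{lem:transfer}(a) proves the first claim.

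The same inequality gives $g\le2\kappa+2\sqrt{\kappa p}\le\lambda p+3\kappa/\lambda$ for $\lambda\in(0,1]$. Hence $g\le\lambda p+h_\lambda(\kappa)$. Proposition~\ref{prop:erm} and Lemma~\ref{lem:transfer}(b) now give the fast-rate bound in terms of $\kappa_{i,J}$.

Finally, $\tilde S_i$ and the unselected task are jointly independent of $(U,T^i_J)$. So
\[
\kappa\le I(U;\tilde S_i,T^{i,0}_J,T^{i,1}_J)=I(U;T^i_J),
\]
and Lemma~\ref{lem:tasks} gives the MI form. For $\Rh=0$, take $\lambda=1$. \qed

\subsection{Proof of Theorem \ref{thm:ermlower}}

The upper bound follows from Theorem~\ref{thm:cmi}. For the lower bound, we use one least-squares problem for each halving of $\beta$.

\paragraph{Step 1: levels.}
For $l\ge1$, let $\xi_l=\min\{\xi:\beta_\xi\le2^{-l}\}$, with $\min\emptyset=\infty$, and let $\xi_0=0$. Let $L\ge0$ be the number of indices $l\ge1$ with $300\,\xi_l\le m+1$. The integer $k=\lfloor(m+1)/300\rfloor$ is less than $\xi_{L+1}$. The growth condition on $\beta$ therefore gives $2^{-L-1}<\beta_k\le300\beta_m$.

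Let $\bar\iota_0=0$. For $l\in[L]$, let $\bar\iota_l=\min\{1,\iota_{\xi_l}\}$ and $\epsilon_l=\bar\iota_l-\bar\iota_{l-1}$. We have $\Pr(\Xi>\xi_l)\le2^{-l}$. The function $h_\lambda$ is subadditive and equals $1$ on $[1,\infty]$. Hence
\begin{equation}\label{eq:target}
\E\,h_\lambda(\iota_\Xi)\le\sum_{l=1}^L2^{1-l}h_\lambda(\bar\iota_l)+2^{-L}\le4\sum_{l=1}^L2^{-l}h_\lambda(\epsilon_l)+600\beta_m .
\end{equation}

\paragraph{Step 2: channel parameters.}
For $\lambda\in(0,1]$, put $\delta_l=\max\{\lambda,\sqrt{\epsilon_l}\}\le1$ and $p_l=\epsilon_l/\delta_l^2\le1$. Define
\[
G=\sum_{l=1}^L2^{-l}p_l\delta_l,\qquad\rho=\sum_{l=1}^L2^{-l}p_l(1-\delta_l).
\]
Then $p_l\delta_l=\min\{\sqrt{\epsilon_l},\epsilon_l/\lambda\}\ge h_\lambda(\epsilon_l)/3$, and $G\ge\lambda\rho$.

The quantity $\rho$ is continuous in $\lambda$ and vanishes at $\lambda=1$. If $\rho=r$ for some $\lambda$, fix that $\lambda$. Otherwise $\rho<r$ for every $\lambda$, and we fix $\lambda=\beta_m$. In both cases $\rho\le r$ and $\lambda r\le G+\beta_m$. With \eqref{eq:target}, this gives
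\begin{equation}\label{eq:B}
B\le13G+601\beta_m .
\end{equation}

\paragraph{Step 3: environment and base learner.}
For $l\in[L]$, let $k_l$ be the least power of two with $k_l\ge\xi_l$, so that $k_l<2\xi_l$. Let $k_0\ge m+2$ be a power of two. Level $l\in\{0,\dots,L\}$ uses the field of size $q_l=2k_l$.

A task has a uniform identifier $a$ from a finite set. We take this set so large that the probability $\pi$ that a given training task has a unique identifier is at least $1-r/2$. Independently at each level, the task has a fair bit $s_l$ and a uniform polynomial $f_l\in\mathcal F_{k_l,s_l}$. A sample is $z=(a,(x_l,y_l)_{l=0}^L)$, where the inputs $x_l$ are independent and uniform and $y_l=f_l(x_l)$.

Identify a polynomial $f$ with the family $(\mathbf 1_{f(x)})_x$. Let $\mathcal C_{l,s}$ be the convex hull of $\mathcal F_{k_l,s}$, and let $\mathcal C_{l,*}$ be the convex hull of both families. A hypothesis $w$ has a component $w^{l,b}\in\mathcal C_{l,b}$ for each level $l$ and each $b\in\{0,1,*\}$. The meta-parameter is a table with entries $u_{a,l}\in\{0,1,*\}$. Put $\alpha=1/(53\Gamma)$, $\alpha_0=\alpha\beta_m$, and $\alpha_l=\alpha2^{-l}$ for $l\ge1$. Define
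\[
\ell(u,w,z)=\sum_{l=0}^L\frac{\alpha_l}2\big\|w^{l,u_{a,l}}_{x_l}-\mathbf 1_{y_l}\big\|^2 .
\]
Since $\Gamma\ge1$, this loss lies in $[0,1]$. The base learner minimizes the empirical loss of each level separately, so it is an ERM.

\paragraph{Step 4: the learning curve.}
Fix $u$, $\xi\in[m]$ and an arbitrary distribution. At level $l$, apply Lemma~\ref{lem:ls} with the input $(u_{a,l},x_l)$, which takes $6k_l$ values. For $l\ge1$, the unweighted gap at that level is at most $\min\{1,50\,\xi_l/(\xi+1)\}$.

Level $0$ and the levels with $2^{-l}\le\beta_\xi$ have total weight at most $3\alpha\beta_\xi$. For each other level we have $\xi_l\le\xi$, and so
\[
\xi_l^\gamma\,2^{-l}<\xi_l^\gamma\beta_{\xi_l-1}\le(\xi+1)^\gamma\beta_\xi .
\]
Thus $\xi_l/(\xi+1)\le(2^l\beta_\xi)^{1/\gamma}$, and these levels contribute at most
\[
50\,\alpha\beta_\xi\sum_{l\ge1:\ 2^l\beta_\xi<1}(2^l\beta_\xi)^{1/\gamma-1}\le50\,\alpha\beta_\xi\Gamma .
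\]
Indeed, the sum is geometric with terms at most $1$. It has at most $\log_2(m+1)$ terms, because $\beta_\xi\ge1/(m+1)$. The total gap is at most $(3+50\Gamma)\alpha\beta_\xi\le\beta_\xi$. So $\beta$ is a learning curve.

\paragraph{Step 5: the meta-learner and its information.}
Set $U_{a,0}=*$ for all $a$. For $l\ge1$, call $(i,l)$ \emph{used} if task $i$ has a unique identifier and at least $k_l$ distinct inputs at level $l$. In that case, let $b_{a_i,l}$ be the decoded bit $s_l$ of task $i$. All other $b_{a,l}$ are independent fair bits. Independently for each entry, output
\[
U_{a,l}=\begin{cases}*&\text{with probability }1-p_l,\\ b_{a,l}&\text{with probability }p_l(1+\delta_l)/2,\\ 1-b_{a,l}&\text{with probability }p_l(1-\delta_l)/2.\end{cases}
\]
Let $\mathsf D$ again collect the identifiers and inputs. Given $\mathsf D$, the $b_{a,l}$ are independent fair bits. So $U$ is independent of $\mathsf D$, and \eqref{eq:design} applies.

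By conditional independence, the right-hand side of \eqref{eq:design} is an expected sum over the used pairs $(i,l)$ with $i\in K$. A pair contributes $0$ if $|J|<k_l$, by Lemma~\ref{lem:shamir}. Otherwise it contributes at most $I(U_{a,l};b_{a,l})\le p_l\delta_l^2=\epsilon_l$. Therefore
\[
I(U;T^K_J)\le|K|\sum_{l\in[L]:\ \xi_l\le|J|}\epsilon_l\le|K|\,\iota_{|J|} .
\]

\paragraph{Step 6: the risks.}
Consider a task with identifier $a$, and a level $l\ge1$. The unweighted training loss at this level is zero unless $U_{a,l}=1-s_l$. In that case it equals the minimal empirical loss $\phi_l$ over $\mathcal C_{l,1-s_l}$.

By Lemma~\ref{lem:shamir}, every $w\in\mathcal C_{l,1-s_l}$ satisfies $\E_x\,w_x(f_l(x))\le1/2$. Its population loss is then at least $\frac12\E_x(1-w_x(f_l(x)))^2\ge1/8$. Lemma~\ref{lem:ls} with $M=2k_l$ gives
\[
1\ge\E\phi_l\ge\frac18-\frac{9k_l}{m+1}\ge\frac18-\frac{18}{300}\ge\frac1{16}.
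\]
If there are fewer than $k_l$ distinct inputs, a polynomial of the other family fits the sample, and $\phi_l=0$. So $\phi_l>0$ implies that $s_l$ can be decoded.

It follows that the expected training loss at level $l$ is $\frac12p_l(1-\pi\delta_l)\E\phi_l$ on a training task, and $\frac12p_l\E\phi_l$ on a new task. At level $0$ both are zero. Using $1-\pi\delta_l\le(1-\delta_l)+(1-\pi)$ and $\pi\ge1/2$, we get
\[
\Rh\le\tfrac12(\rho+1-\pi)\le r,\qquad
\genv=\frac\pi2\sum_{l=1}^L\alpha_lp_l\delta_l\,\E\phi_l\ge\frac{\alpha G}{64}.
\]

Every level contributes a nonnegative amount to $\gtask$, as in Proposition~\ref{prop:erm}. At level $0$, the test input is absent from the training sample with probability at least $1/2$. Since $m+1\le k_0-1$, its label is then uniform and independent of the learned hypothesis. The expected loss on such an input is at least $\frac12(1-1/q_0)\ge1/4$. Hence $\gtask\ge\alpha\beta_m/8$. Combining this with \eqref{eq:B},
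\[
\gen\ge\frac1{53\Gamma}\Big(\frac G{64}+\frac{\beta_m}8\Big)\ge\frac{B}{53\cdot4808\,\Gamma},
\]
which proves the theorem. \qed

\section{Omitted Proofs [Algorithm-based Bounds]}

Both proofs rest on a second-order bias estimate. Estimates of this type for smooth nested objectives appear in \citet{hu}. We suppress $u$ from the notation.

\begin{lemma}\label{lem:gd}
Let $Q$ be the empirical distribution of $\xi$ i.i.d.\ draws from $P$. Alternatively, let $P=\hat P_t$ and $Q=\hat P_{t_J}$, where $J$ is uniform of size $\xi$. In both cases,
\[
|\E R_Q(w_N(Q))-R_P(w_N(P))|\le\frac A\xi,\qquad
\sup_z|\E\,\ell(w_N(Q),z)-\ell(w_N(P),z)|\le\frac A\xi .
\]
\end{lemma}
\begin{proof}
In both cases $\E Q=P$. Also, for every bounded vector-valued $f$,
\begin{equation}\label{eq:var}
\E\Big\|\int f\,d(Q-P)\Big\|^2\le\frac{\sup\|f\|^2}\xi .
\end{equation}
Write $w_s=w_s(P)$, which is not random, and $v_s=w_s(Q)-w_s$. Then
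\[
v_{s+1}=v_s-\eta\big[\nabla R_Q(w_s+v_s)-\nabla R_Q(w_s)\big]-\eta(\nabla R_Q-\nabla R_P)(w_s).
\]
By \eqref{eq:var}, $\|v_{s+1}\|_{L^2}\le(1+\eta c_2)\|v_s\|_{L^2}+\eta c_1/\sqrt\xi$. Hence $\|v_s\|_{L^2}\le\Lambda/\sqrt\xi$ for all $s\le N$.

The last term of the recursion has mean zero. The bracket equals
\[
\nabla^2R_P(w_s)v_s+(\nabla^2R_Q-\nabla^2R_P)(w_s)v_s
\]
plus a remainder of norm at most $c_3\|v_s\|^2/2$. For a fixed unit vector $b$, apply \eqref{eq:var} to $f(z)=\nabla^2\ell(w_s,z)b$. By the symmetry of the Hessian and the Cauchy--Schwarz inequality,
\[
\big|\E\langle b,(\nabla^2R_Q-\nabla^2R_P)(w_s)v_s\rangle\big|\le c_2\Lambda/\xi .
\]
Therefore $\|\E v_{s+1}\|\le(1+\eta c_2)\|\E v_s\|+\eta(c_2\Lambda+c_3\Lambda^2/2)/\xi$. Iterating gives
\[
c_1\|\E v_N\|\le(c_2\Lambda^2+c_3\Lambda^3/2)/\xi .
\]
A Taylor expansion at $w_N$ bounds the second quantity in the lemma by $c_1\|\E v_N\|+c_2\Lambda^2/(2\xi)$. For the first quantity there is one further term, $\E\langle(\nabla R_Q-\nabla R_P)(w_N),v_N\rangle$. Its absolute value is at most $c_1\Lambda/\xi$. In both cases the total is at most $A/\xi$.
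\end{proof}

\subsection{Proof of Theorem \ref{thm:joint}}

The subsampling case of Lemma~\ref{lem:gd} gives $|\Delta_\xi|\le A/\xi$ for $\xi\ge1$. The two inequalities of the i.i.d.\ case give $|\gtask|\le2A/m$. Apply Theorem~\ref{thm:chain} with $\zeta=1$ and the sizes $\min\{2^l,m\}$, $0\le l\le\lceil\log_2m\rceil$. The sub-gaussian constant is $1/2$ for $l=0$ and $A\,2^{1-l}$ for $l\ge1$. Jensen's inequality gives the displayed bound. The last claim follows from $2\sqrt2\sum_{l\ge1}2^{-l/2}<7$.

To obtain the stated curve, use the freedom noted after Definition~\ref{def:curve} and reset $\Phi$ to zero at the lengths $\xi<m$ with $\xi\le2A$. For these $\xi$ we then have $\Delta_\xi\in[0,1]$. For $\xi>2A$, the values of $\Delta_\xi$ are unchanged and lie in $[-A/\xi,A/\xi]$. Finally, $\Delta_m=0$ and $|\gtask|\le\min\{1,2A/m\}$. \qed

\subsection{Proof of Theorem \ref{thm:sep}}

For each fixed $z$, apply the identity of Lemma~\ref{lem:tel} to $t\mapsto\Psi(u,t,z)$, with the value zero at the empty sequence and the sizes $\min\{2^l,m^{\mathrm{tr}}\}$. The term with $l=0$ lies in $[0,1]$. By the second inequality of Lemma~\ref{lem:gd}, the term with $l\ge1$ has absolute value at most $A\,2^{1-l}$. On task $i$, each term is a function of $(U,T^i_{J\cup\{j\}})$. Apply Lemma~\ref{lem:xr} to each term, and average over $i$, $j$ and $J$ using Jensen's inequality. The last claim follows from the same geometric sum as before. \qed

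\end{document}
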